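# UNIQUE LAGRANGE MULTIPLIERS AND THE RANK CONDITION IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Cortez and Rosenblueth proved that a process has exactly one piecewise continuous multiplier for every cost it minimizes if and only if it is strongly normal. They assumed that the constraints involve only the control and that the active gradients have full rank. We remove the rank assumption. For control constraints with arbitrary contact sets, the property is equivalent to strong normality together with two local conditions, one of them of strict Mangasarian-Fromovitz type. For mixed state-control constraints these conditions are necessary without any constraint qualification, and they force full rank along every contact arc. They are sufficient under a qualification at the junction times, which cannot be omitted. We also treat measurable controls, pure state constraints and $L^r$ multipliers, $1<r\le\infty$. There, strong normality and a uniform Mangasarian-Fromovitz condition are necessary. They are sufficient if the constraints involving the control do not depend on the state, or if the condition extends to the nearly active constraints.

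*Nobody realizes that some people expend tremendous energy merely to be normal.*
Albert Camus

## 1. Introduction

A feasible point of a constrained problem is a minimizer for many different costs. We ask when each of these costs has one, and only one, Lagrange multiplier.

In nonlinear programming the answer is due to Wachsmuth [18]: this happens exactly when the active gradients are linearly independent. His theorem complements that of Kyparisis [15], by which a given multiplier is unique exactly when the strict Mangasarian-Fromovitz condition holds. Shapiro [17] studied the latter question for cone constraints.

Cortez and Rosenblueth [7] took both questions to optimal control, in the piecewise continuous setting of Hestenes [12]. They showed that only one half of Kyparisis' theorem survives. They also proved the analogue of Wachsmuth's theorem [7, Theorem 4.9], with strong normality in place of linear independence. Uniqueness of a given multiplier was later characterized in [3], and isoperimetric control problems were treated in [1]. The paper [4], according to its abstract, extends characterizations of uniqueness to mixed constraints and relates them to viability and observability. For state constraints, uniqueness is known under linear independence hypotheses [5]. For nonregular mixed constraints, necessary conditions are available with measures or charges as multipliers [2, 9].

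There is an important difference between the theorems of [18] and [7]. In the first, linear independence is a conclusion. In the second, pointwise linear independence is assumed from the outset, and strong normality only accounts for the dynamics and the endpoints. As far as we know, it has not been determined how much of this rank assumption is necessary, or what replaces it when it fails.

Our main result, Theorem 3.5, answers both questions for control constraints. Its necessity part holds for arbitrary mixed constraints, and shows that constraints which are active throughout an interval must have independent control gradients there, up to the endpoints. This does not follow from uniqueness alone, since a strongly normal process may violate the rank condition at every instant (Example 4.3). The proof plays uniqueness against existence along a random family of costs. For mixed constraints the converse requires a hypothesis at the junction times, and Example 3.10 shows that no criterion based on first order data along the process can cover all cases. If the property is required to persist under small shifts of the constraints, we obtain an equivalence with no such hypothesis (Corollary 3.7).

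Section 2 contains the finite dimensional tools and Section 3 the main theorem. Section 4 deals with measurable controls and state constraints, where the answer is different.

## 2. The finite dimensional case

Let $\{1,\dots,q\}$ be the disjoint union of $R$ (inequalities) and $Q$ (equalities). For $Q\subset I\subset R\cup Q$ set
$$M(I):=\{\mu\in\mathbb R^q\mid \mu_\alpha\ge0\ (\alpha\in R),\ \mu_i=0\ (i\notin I)\}.$$
If $D$ is a $q\times m$ matrix, $D^*$ is its transpose and $D_I$ consists of the rows indexed by $I$.

**Definition 2.1.** Let $Q\subset\Gamma\subset I$. We call $D$ *$(I,\Gamma)$-normal* if the relations
$$D^*\nu=0,\qquad \nu_i=0\ (i\notin I),\qquad \nu_i\ge0\ (i\in I\setminus\Gamma)$$
imply $\nu=0$.

Suppose $D$ is the Jacobian of the constraints of a nonlinear program and $I$ is the active set. Then $\Gamma=I$ gives linear independence and $\Gamma=Q$ gives the Mangasarian-Fromovitz condition. Its strict version is obtained by adding to $Q$ the indices of the positive multipliers.

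We need these notions for data depending on $t\in T:=[t_0,t_1]$. Let $\mathcal U_k$ be the space of piecewise continuous maps $T\to\mathbb R^k$. Relations between such maps, including equality, are required only off a finite set. A *side* $\sigma$ is a symbol $t+$ (with $t<t_1$) or $t-$ (with $t>t_0$), and $w(\sigma)$ is the corresponding one-sided limit of $w$. An *interval at* $\sigma$ is one of the form $(t,t+\delta)$ or $(t-\delta,t)$ respectively.

Fix a piecewise continuous $q\times m$ matrix $D(t)$ and a function $g\in\mathcal U_q$ with $g_\alpha\le0$ $(\alpha\in R)$ and $g_\beta=0$ $(\beta\in Q)$. Let $T'$ be the set of interior points of $T$ where both are continuous, and put
$$I(t):=\{i\mid g_i(t)=0\},\qquad I(\sigma):=\{i\mid g_i(\sigma)=0\}.$$
The *rank condition* holds at $\sigma$ if the rows of $D(\sigma)$ indexed by $I(\sigma)$ are independent, and similarly at $t\in T'$.

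Let $G$ be the open set of points of $T'$ near which $I(\cdot)$ is constant. Points of $T\setminus G$ are called *junctions*. The set $G$ is dense: since $I(s)\subset I(t)$ for $s$ near $t$, any point minimizing the cardinality of $I(\cdot)$ over an open subinterval of $T'$ lies in $G$. Define
$$\mathcal I(\sigma):=\{I\mid I(s_k)=I\text{ for some sequence } s_k\to\sigma \text{ in } G\},$$
$$\Gamma(\sigma):=\bigcap_{I\in\mathcal I(\sigma)}I,\qquad \Gamma(t):=\Gamma(t-)\cap\Gamma(t+).$$
By density, $\Gamma(\sigma)$ is the set of indices which are active throughout some interval at $\sigma$.

For $t\in T'$ define closed convex cones by
$$K_0(t):=D^*(t)M(I(t)),\qquad K_{j+1}(t):=\{w\in K_j(t)\mid \lim_{s\to t}\operatorname{dist}(w,K_j(s))=0\}.$$
Put $K(t):=K_{2m-1}(t)$, and let $K(\sigma)$ be the set of $w$ with $\operatorname{dist}(w,K(s))\to0$ as $s\to\sigma$. The following conditions will replace the rank assumption.

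**(C1)** For every side $\sigma$ and every $I\in\mathcal I(\sigma)$, the matrix $D(\sigma)$ is $(I,\Gamma(\sigma))$-normal.

**(C2)** $K(\sigma)\subset D^*(\sigma)M(\Gamma(\sigma))$ for every side $\sigma$, and $K(t)\subset D^*(t)M(\Gamma(t))$ for all but finitely many $t\in T'$.

Condition (C1) is a strict Mangasarian-Fromovitz condition in which the persistently active constraints play the role of those with positive multipliers. It implies that the rows of $D(\sigma)$ indexed by $\Gamma(\sigma)$ are independent, so that the rank condition holds on $G$. Condition (C2) says, roughly, that a normal direction cannot be passed from one constraint to another infinitely often.

A *section* is a function $w\in\mathcal U_m$ with $w(t)\in K_0(t)$ off a finite set. We use Michael's theorem [16]: a lower semicontinuous map from an interval to the nonempty closed convex subsets of $\mathbb R^m$ has a continuous selection through any point of its graph. Finite termination of iterated lower limits goes back to Brown [6]. We give a proof modelled on the argument for Glaeser refinements (see [10]).

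**Lemma 2.2.** *The cone $K(t)$ is the set of values at $t$ of the continuous selections of $K_0$ defined near $t$. Moreover, (C2) holds if and only if every section $w$ satisfies*
$$w(\sigma)\in D^*(\sigma)M(\Gamma(\sigma))\ \text{ for all }\sigma,\qquad w(t)\in D^*(t)M(\Gamma(t))\ \text{ off a finite set.}\tag{1}$$

**Proof.** Let $V(t)$ be the set of values in question. Clearly $\overline{V(t)}\subset K_j(t)$ for all $j$. We show, for $0\le k<m$, that
$$\dim K_{2k+1}(t)\ge m-k\quad\Longrightarrow\quad K_{2k+1}(t)=\overline{V(t)}.$$
For $k=0$, an interior point of $K_1(t)$ is interior to a simplex with vertices in $K_1(t)$. It therefore lies in $K_0(s)$ for all $s$ near $t$, and so in $V(t)$.

Let $k\ge1$. By induction we may assume that the span $E$ of $K_{2k+1}(t)$ has dimension exactly $m-k$. Let $\Pi$ be the orthogonal projection onto $E$ and let $w$ be a relative interior point of $K_{2k+1}(t)$. Approximating the vertices of a simplex around $w$, we find $\delta,c>0$ such that, for all $s$ in a neighborhood of $t$,
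$$\{w+e\mid e\in E,\ |e|\le\delta\}\subset\Pi\{z\in K_{2k}(s)\mid |z|\le c\}.\tag{2}$$
For these $s$,
$$F(s):=K_{2k}(s)\cap\Pi^{-1}(w)=K_{2k-1}(s)\cap\Pi^{-1}(w).$$
Indeed, if $\dim K_{2k-1}(s)>m-k$, the two cones coincide by induction. Otherwise, by (2), $\Pi$ is injective on the span of $K_{2k-1}(s)$ and both sets are the same singleton.

The map $F$ is lower semicontinuous. To see this, let $z\in F(s)$ and $s_j\to s$. Choose $z_j\in K_{2k-1}(s_j)$ tending to $z$ and put $e_j:=\Pi z_j-w$. If $e_j=0$ then $z_j\in F(s_j)$. If not, (2) gives $z_j'\in K_{2k}(s_j)$ with $|z'_j|\le c$ and $\Pi z_j'=w-\delta e_j/|e_j|$, and then
$$\frac{\delta z_j+|e_j|z_j'}{\delta+|e_j|}\in F(s_j).$$
These points tend to $z$. Since $w\in F(t)$, Michael's theorem gives $w\in V(t)$, completing the induction.

It follows that $K=\overline V$, the case $K(t)=\{0\}$ being trivial. Hence $K$ is lower semicontinuous, and Michael's theorem gives $K=V$.

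In particular (C2) implies (1). Conversely, assume (1) for all sections. Given $a\in K(\sigma)$, apply Michael's theorem on the closure of a short interval at $\sigma$, using the value $\{a\}$ at the base point and $K$ elsewhere. Extending the selection by zero gives a section with $w(\sigma)=a$. This proves the first part of (C2). If the second part failed, it would fail along a strictly monotone sequence $s_k$. We could then choose continuous sections $w_k$, with disjoint supports and $|w_k|\le1/k$, such that $w_k(s_k)\notin D^*(s_k)M(\Gamma(s_k))$. Their sum would be a section violating (1). ∎

**Note 2.3.** There are two simple cases.

i. Suppose the rank condition holds at $\sigma$. Then (C1) holds there. Each $w\in K(\sigma)$ lies in $D^*(\sigma)M(I)$ for every $I\in\mathcal I(\sigma)$, and its coefficients are unique, so $w\in D^*(\sigma)M(\Gamma(\sigma))$. Since $K(t)\subset K(t-)\cap K(t+)$, the second inclusion of (C2) likewise holds at every $t\in T'$ satisfying the rank condition.

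ii. Suppose there are finitely many junctions. Then $\mathcal I(\sigma)=\{\Gamma(\sigma)\}$, so (C1) says exactly that the rows of $D(\sigma)$ indexed by $\Gamma(\sigma)$ are independent. Condition (C2) follows from it, because $\Gamma(t)=I(t)$ on $G$ and the coefficients converge at each side.

**Lemma 2.4.** *Assume (C1), and let $w\in\mathcal U_m$ satisfy $w(t)\in K_0(t)$ for almost every $t\in G$.*

a. *There is a bounded measurable $\rho$ with $\rho(t)\in M(I(t))$ and $D^*(t)\rho(t)=w(t)$ off a finite set. It is piecewise continuous on compact subintervals of $G$.*

b. *If (C2) also holds, there is $\mu\in\mathcal U_q$ with $\mu(t)\in M(I(t))$ and $D^*\mu=w$.*

**Proof.** (a): There is a constant $c$ such that $|a|\le c|D^*(t)a|$ for all $t\in G$ and $a\in M(I(t))$. Otherwise a subsequence argument gives a side $\sigma$, a set $I\in\mathcal I(\sigma)$ and a unit vector in $M(I)\cap\ker D^*(\sigma)$, contrary to (C1).

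On a component of $G$ with active set $I$, put $\rho_I:=(D_ID_I^*)^{-1}D_Iw$ and let the other components vanish. The required relations hold almost everywhere there, hence wherever $w$ is continuous, and $|\rho|\le c|w|$.

If $w$ is continuous at $t\in T'\setminus G$, any cluster value of $\rho(s)$ as $s\to t$ in $G$ lies in $\{a\in M(I(t))\mid D^*(t)a=w(t)\}$. Let $\rho(t)$ be the element of least norm of this set. This choice is measurable and obeys the same bound.

(b): By (a), $w$ is a section. By (1) we can write $w(\sigma)=D^*(\sigma)a_\sigma$ with $a_\sigma\in M(\Gamma(\sigma))$. Off a finite set $F$ we can also write $w(t)=D^*(t)\mu(t)$ with $\mu(t)\in M(\Gamma(t))$. Enlarge $F$ to contain $T\setminus T'$ and the discontinuities of $w$. By independence, $\mu=\rho$ on $G\setminus F$, and $\mu(t)=a_{t-}=a_{t+}$ for $t\notin F$.

Let $b$ be a cluster value of $\rho(s)$ as $s\to\sigma$ in $G$. Then $b\in M(I)$ for some $I\in\mathcal I(\sigma)$, and (C1) applied to $b-a_\sigma$ gives $b=a_\sigma$. Thus $\rho(s)\to a_\sigma$ along $G$, for every $\sigma$. In particular each $\mu(t)$, $t\notin F$, is the limit of $\rho$ at $t$ along $G$. Therefore $\mu(t)\to a_\sigma$ as $t\to\sigma$, and $\mu$ is continuous off $F$. ∎

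## 3. Optimal control

Let $X$ be the space of piecewise $C^1$ maps $T\to\mathbb R^n$. We consider the problem $P(L)$ of minimizing
$$J(x,u):=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$$
over the set $S$ of all $(x,u)\in X\times\mathcal U_m$ such that
$$\dot x=f(t,x,u),\qquad x(t_0)=\xi_0,\qquad x(t_1)=\xi_1,$$
$$\varphi_\alpha(t,x,u)\le0\ (\alpha\in R),\qquad\varphi_\beta(t,x,u)=0\ (\beta\in Q).$$
Write $z=(x,u)$. The functions $L,f,\varphi$ are $C^1$ in $z$ and piecewise continuous in $t$. By this we mean that, on each interval of some finite partition of $T$, they and their $z$-derivatives extend continuously in $(t,z)$ to the closed interval. No rank assumption is made.

Fix $z_0=(x_0,u_0)\in S$. Let $\mathcal F$ be the set of costs $L$ for which $z_0$ minimizes $J$ among the elements of $S$ uniformly close to it. Evaluating along $z_0$, put
$$A:=f_x,\qquad B:=f_u,\qquad C:=\varphi_x,\qquad D:=\varphi_u,\qquad g:=\varphi.$$
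The notation of Section 2 now refers to these $D$ and $g$. For a control variation $v$, let $y_v$ solve $\dot y=Ay+Bv$, $y(t_0)=0$, and put $J'(v):=\int_T(L_xy_v+L_uv)\,dt$.

**Definition 3.1.** Let $\Lambda(L)$ be the set of $(p,\mu)\in X\times\mathcal U_q$ such that
$$\mu(t)\in M(I(t)),\qquad\dot p=-A^*p+C^*\mu+L_x^*,\qquad B^*p=D^*\mu+L_u^*.$$
The process $z_0$ is *strongly normal* if $(\pi,\nu)=(0,0)$ is the only pair in $X\times\mathcal U_q$ with
$$\nu_ig_i=0\ (1\le i\le q),\qquad\dot\pi=-A^*\pi+C^*\nu,\qquad B^*\pi=D^*\nu.\tag{3}$$

For control constraints this is normality relative to $S_0$ in the terminology of [7]. For the sufficiency part of our theorem we shall assume one of the following.

**(H1)** $\varphi$ does not depend on $x$.

**(H2)** $D(\sigma)$ is $(I(\sigma),Q)$-normal at every side with $\Gamma(\sigma)\ne I(\sigma)$, and the rank condition holds at almost every junction.

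Hypothesis (H2) concerns only junctions. Its second part is void when they form a null set, and all of it is void when $R=\emptyset$.

We need three tools. The first is the abstract multiplier rule [13, Theorem 5.3].

**Theorem 3.2.** *Let $V,Y,Z$ be Banach spaces and $Y_+\subset Y$ a closed convex cone with nonempty interior. Let $J,\Phi,\Psi$ be $C^1$ maps from a neighborhood of $v_0\in V$ to $\mathbb R,Y,Z$, and suppose $\Psi'(v_0)$ has closed range. If $v_0$ locally minimizes $J$ subject to $\Phi\in-Y_+$ and $\Psi=0$, there exist $\lambda_0\ge0$, $y^*\in Y^*$ and $z^*\in Z^*$, not all zero, such that $y^*\ge0$ on $Y_+$, $y^*\Phi(v_0)=0$ and*
$$\lambda_0J'(v_0)+y^*\Phi'(v_0)+z^*\Psi'(v_0)=0.$$

The second is a supply of costs, in the spirit of Gould and Tolle [11]. Let $\mathcal M$ be the convex cone of bounded measurable $\rho$ such that $\rho(t)\in M(I(t))$ a.e. and $D^*\rho$ agrees a.e. with an element of $\mathcal U_m$. For $\rho\in\mathcal M$ define
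$$\dot p_\rho=-A^*p_\rho+C^*\rho,\qquad p_\rho(t_0)=0,\qquad\gamma_\rho:=B^*p_\rho-D^*\rho\in\mathcal U_m.$$

**Lemma 3.3.** *For each $\rho\in\mathcal M$ there is a cost $L_\rho$, convex in $z$, such that $z_0$ solves $P(L_\rho)$ globally and the gradient of $L_\rho$ along $z_0$ is $(0,\gamma_\rho)$.*

**Proof.** Let
$$\omega(s):=\sup_{t,\ |\zeta|\le s}\big\{|f_z(t,z_0(t)+\zeta)-f_z(t,z_0(t))|+|\varphi_z(t,z_0(t)+\zeta)-\varphi_z(t,z_0(t))|\big\}$$
and $\Omega(s):=\int_0^s\omega$. The function $\omega$ is continuous and nondecreasing, and $\omega(0)=0$. Hence $\zeta\mapsto\Omega(|\zeta|)$ is convex and $C^1$, with zero gradient at the origin.

For $z\in S$ write $z-z_0=(y,v)$. Then
$$\dot y=Ay+Bv+r_1,\qquad\varphi(t,z)=g+Cy+Dv+r_2,\qquad|r_1|+|r_2|\le\Omega(|z-z_0|).$$
Since $y$ vanishes at both endpoints, the derivative of $\langle p_\rho,y\rangle$ has integral zero. Using also $\langle\rho,g\rangle=0$, we get
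$$0\le-\int_T\langle\rho,\varphi(t,z)\rangle\,dt=\int_T\{\langle\gamma_\rho,v\rangle+\langle p_\rho,r_1\rangle-\langle\rho,r_2\rangle\}\,dt.$$
So we may take $L_\rho:=\langle\gamma_\rho(t),u-u_0(t)\rangle+\kappa\,\Omega(|z-z_0(t)|)$ with $\kappa:=\|p_\rho\|_\infty+\|\rho\|_\infty$. ∎

The third tool is an observation of the kind used in proofs of automatic continuity.

**Note 3.4.** Give $\{0,1\}^{\mathbb N}$ the completed fair coin measure, and suppose it is the union of measurable sets $E_1\subset E_2\subset\cdots$. Some $E_j$ has measure greater than $1/2$, and switching one coordinate preserves the measure. Hence, for every $k$, this $E_j$ contains two sequences which differ exactly in the $k$th place.

**Theorem 3.5.** *Let $z_0\in S$ and consider the following statements:*

a. *$z_0$ is strongly normal and satisfies (C1) and (C2).*

b. *$\Lambda(L)$ is a singleton for all $L\in\mathcal F$.*

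c. *$\Lambda(L)$ is a singleton for every cost $L$, convex in $z$, for which $z_0$ solves $P(L)$ globally.*

*Then (b) ⇒ (c) ⇒ (a). If (H1) or (H2) holds, the three statements are equivalent.*

The local solutions of [7] lie between those in (b) and those in (c), so the theorem applies to them as well. By Note 2.3(i), and apart from the smoothness conventions, [7, Theorem 4.9] is the case where $\varphi=\varphi(u)$ and the rank condition holds everywhere.

**Proof.** (b) ⇒ (c) is immediate.

(c) ⇒ (a): For $\rho\in\mathcal M$, let $\hat\rho\in\mathcal U_q$ be the second component of the only element of $\Lambda(L_\rho)$. The function $\gamma_\rho$ depends linearly on $\rho$, and $(p_\rho,\rho)\in\Lambda(L_\rho)$ whenever $\rho$ is piecewise continuous. Uniqueness therefore gives
$$\widehat{\rho+\rho'}=\hat\rho+\widehat{\rho'}\quad(\rho,\rho'\in\mathcal M),\qquad\hat\rho=\rho\quad(\rho\in\mathcal M\cap\mathcal U_q).\tag{4}$$

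*Strong normality.* We adapt the argument of [7, 18]. Let $(\pi,\nu)$ satisfy (3) and put $\rho_i:=|\nu_i|$. Both $(p_\rho,\rho)$ and $(p_\rho+\pi,\rho+\nu)$ lie in $\Lambda(L_\rho)$, so $(\pi,\nu)=(0,0)$.

*Condition (C1).* Suppose it fails for $\sigma$ and $I\in\mathcal I(\sigma)$, and let $\nu\ne0$ satisfy the relations of Definition 2.1. Let $N\subset T'$ be an interval at $\sigma$ on which the indices of $\Gamma(\sigma)$ are active. Put $a_i:=|\nu_i|$ for $i\in\Gamma(\sigma)$ and $a_i:=0$ otherwise. Then $a\in M(\Gamma(\sigma))$ and $a+\nu\in M(I)$.

Choose disjoint compact intervals $N_k\subset N\cap G$, converging to $\sigma$, on which the active set is $I$. Choose continuous functions $\chi_k\colon T\to[0,1]$, supported in $N_k$, with maximum $1$. For $\varepsilon\in\{0,1\}^{\mathbb N}$ let
$$\rho_\varepsilon:=1_N\,a+\sum_k\varepsilon_k\chi_k\nu.$$
We have $\rho_\varepsilon(t)\in M(I(t))$. Since $D^*(\sigma)\nu=0$, the series $\sum\varepsilon_k\chi_kD^*\nu$ converges uniformly. Thus $\rho_\varepsilon\in\mathcal M$.

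If $\varepsilon'$ is obtained from $\varepsilon$ by changing $\varepsilon_k$ from $0$ to $1$, then $\rho_{\varepsilon'}+\chi_ka=\rho_\varepsilon+\chi_k(a+\nu)$. By (4),
$$\hat\rho_{\varepsilon'}-\hat\rho_\varepsilon=\chi_k\nu.\tag{5}$$
Let $E_j$ be the set of $\varepsilon$ for which $\hat\rho_\varepsilon$ has essential oscillation at most $|\nu|/3$ on the interval at $\sigma$ of length $|N|/j$. These sets increase. They cover $\{0,1\}^{\mathbb N}$, because each $\hat\rho_\varepsilon$ has a limit at $\sigma$.

We check that $E_j$ is measurable. Consider the triples $(\varepsilon,p,\mu)$ in the Polish space $\{0,1\}^{\mathbb N}\times C(T;\mathbb R^n)\times L^1(T;\mathbb R^q)$ such that $\mu$ obeys the oscillation bound and, almost everywhere,
$$\mu(t)\in M(I(t)),\qquad p(t)=p(t_0)+\int_{t_0}^t(C^*\mu-A^*p)\,ds,\qquad B^*p=D^*\mu+\gamma_{\rho_\varepsilon}.$$
They form a closed set, since $\varepsilon\mapsto\gamma_{\rho_\varepsilon}$ is continuous into $L^1$. Next, $\mathcal U_q$ is an analytic subset of $L^1$. Indeed, the functions with $l$ pieces are a continuous image of the Polish space $\{t_0<\tau_1<\dots<\tau_{l-1}<t_1\}\times C([0,1];\mathbb R^q)^l$. Now $E_j$ is the projection of the set of those triples for which $\mu\in\mathcal U_q$. It is therefore analytic, and so measurable by Lusin's theorem [14, Theorem 21.10].

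Take $j$ as in Note 3.4, and $k$ so large that $N_k$ lies in the interval defining $E_j$. By (5), $\chi_k\nu$ has oscillation at most $2|\nu|/3$ there. But its oscillation is $|\nu|$. This contradiction proves (C1).

*Condition (C2).* Let $w$ be a section and let $\rho\in\mathcal M$ be given by Lemma 2.4(a). If $\chi\colon T\to[0,1]$ is continuous with compact support in $G$, then $\chi\rho\in\mathcal M\cap\mathcal U_q$ and $(1-\chi)\rho\in\mathcal M$. By (4), $\hat\rho_\alpha\ge\chi\rho_\alpha$ for $\alpha\in R$. Consequently
$$0\le\rho_\alpha\le\hat\rho_\alpha\qquad(\alpha\in R)$$
at all points of $G$ where $w$ and $\hat\rho$ are continuous.

If $\alpha\notin\Gamma(\sigma)$, then $\hat\rho_\alpha$ vanishes on intervals accumulating at $\sigma$, so $\hat\rho_\alpha(\sigma)=0$. Hence any cluster value $b$ of $\rho$ at $\sigma$ along $G$ lies in $M(\Gamma(\sigma))$, and it satisfies $D^*(\sigma)b=w(\sigma)$. If $w$ and $\hat\rho$ are continuous at $t\in T'$, then $\hat\rho_\alpha(t)=0$ for $\alpha\notin\Gamma(t)$, and the same argument gives $w(t)\in D^*(t)M(\Gamma(t))$. So (1) holds, and Lemma 2.2 yields (C2).

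(a) ⇒ (b): Let $L\in\mathcal F$. The difference of two elements of $\Lambda(L)$ satisfies (3), so only existence is in question.

Given $\lambda_0\ge0$, $\eta\in\mathbb R^n$ and a bounded measurable $\rho$, define $p$ and $w\in\mathcal U_m$ by
$$\dot p=-A^*p+C^*\rho+\lambda_0L_x^*,\qquad p(t_1)=-\eta,\qquad w:=B^*p-\lambda_0L_u^*.\tag{6}$$
Integration by parts gives
$$\lambda_0J'(v)+\langle\eta,y_v(t_1)\rangle+\int_T\langle\rho,Cy_v\rangle\,dt=-\int_T\langle w,v\rangle\,dt.\tag{7}$$
Fix a partition of $T$ adapted to $u_0,L,f,\varphi$.

*Case (H1).* Here $C=0$. Let $G_0$ be $G$ with the partition points removed. Let $\mathcal V$ be the set of continuous $v$, with compact support in $G_0$, such that
$$D_\alpha(t)v(t)\le0\quad(\alpha\in I(t)\cap R),\qquad D_Q(t)v(t)=0.\tag{8}$$
Take $v_1,\dots,v_k\in\mathcal V$ and put $v_s:=\sum s_jv_j$ for $s\in\mathbb R^k$. Cover the supports by finitely many disjoint compact intervals in $G_0$. On such an interval the active set $I$ is constant and $D_ID_I^*$ is invertible. By the implicit function theorem in the space of continuous functions, the equation
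$$\varphi_I(t,u_0+v_s+D_I^*\zeta_s)=D_Iv_s$$
has a solution $\zeta_s$ for small $s$. It is $C^1$ in $s$, and its value and derivative vanish at $s=0$.

Put $u_s:=u_0+v_s+D_I^*\zeta_s$ on these intervals and $u_s:=u_0$ elsewhere. For small $s\ge0$ this control satisfies all the pointwise constraints. Let $x_s$ be its trajectory from $\xi_0$. Then $s=0$ locally minimizes $J(x_s,u_s)$ subject to $s\ge0$ and $x_s(t_1)=\xi_1$. Theorem 3.2 gives a unit vector $(\lambda_0,\eta)$, with $\lambda_0\ge0$, such that
$$\lambda_0J'(v)+\langle\eta,y_v(t_1)\rangle\ge0$$
for $v=v_1,\dots,v_k$. By compactness of the sphere, one such vector serves all $v\in\mathcal V$. Defining $p,w$ by (6) with $\rho=0$, we obtain $\int_T\langle w,v\rangle\,dt\le0$ on $\mathcal V$.

Let $t\in G_0$ and $I=I(t)$, and let $e\in\mathbb R^m$ satisfy (8) at $t$. For every continuous $\chi\ge0$ supported close to $t$, the function
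$$v(s):=\chi(s)\big\{e+D_I^*(s)[D_I(s)D_I^*(s)]^{-1}[D_I(t)-D_I(s)]e\big\}$$
lies in $\mathcal V$. Shrinking the support gives $\langle w(t),e\rangle\le0$. By Farkas' lemma, $w(t)\in K_0(t)$.

Lemma 2.4(b) now provides $\mu\in\mathcal U_q$ with $\mu(t)\in M(I(t))$ and $D^*\mu=w$. If $\lambda_0=0$, then $(p,\mu)$ solves (3) with $p(t_1)\ne0$, which is impossible. Hence $(p,\mu)/\lambda_0\in\Lambda(L)$.

*Case (H2).* Let $\hat T$ be the disjoint union of the closed intervals of the partition. By (H2) at the sides where $\Gamma(\sigma)\ne I(\sigma)$, and by (C1) at the others, $D(t)$ is $(I(t),Q)$-normal at every point of $\hat T$. By compactness there is $c$ such that
$$|a|\le c|D^*(t)a|\qquad(t\in\hat T,\ a\in M(I(t))).\tag{9}$$
Regard $J$, $x(t_1)$ and $\varphi(\cdot,x,u)\in C(\hat T;\mathbb R^q)$ as $C^1$ functions of $u\in C(\hat T;\mathbb R^m)$ near $u_0$. The map $v\mapsto C_Qy_v+D_Qv$ is onto, since any value $b$ is attained by the feedback $v=D_Q^*(D_QD_Q^*)^{-1}(b-C_Qy)$. After adjoining $y_v(t_1)$ the range has finite codimension, and hence is closed.

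Theorem 3.2 gives $\lambda_0\ge0$, $\eta$ and an $\mathbb R^q$-valued measure $\theta$ on $\hat T$, not all zero, such that
$$\lambda_0J'(v)+\langle\eta,y_v(t_1)\rangle+\int_{\hat T}\langle Cy_v+Dv,d\theta\rangle=0\qquad(v\in C(\hat T;\mathbb R^m)).$$
The sign and slackness conditions say that $d\theta=e\,d|\theta|$ with $|e(t)|=1$ and $e(t)\in M(I(t))$. By variation of constants and Fubini's theorem, the terms other than $\int\langle Dv,d\theta\rangle$ add up to the integral of $v$ against a bounded function. So $D^*d\theta$ has a bounded density. By (9), $d\theta=\rho\,dt$ with $\rho$ bounded and $\rho(t)\in M(I(t))$ a.e.

With $p,w$ as in (6), identity (7) gives $w=D^*\rho$ a.e. Let $\mu$ be given by Lemma 2.4(b). The rank condition holds on $G$ and at almost every junction, so $\mu=\rho$ a.e., and $p\in X$. If $\lambda_0=0$, strong normality forces $\eta=0$ and $\theta=0$, a contradiction. Hence $(p,\mu)/\lambda_0\in\Lambda(L)$. ∎

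Note 2.3(ii) gives the following simpler form.

**Corollary 3.6.** *Assume (H1) or (H2), and suppose there are finitely many junctions. Then $\Lambda(L)$ is a singleton for all $L\in\mathcal F$ if and only if $z_0$ is strongly normal and, at every side, the rows of $D(\sigma)$ indexed by $\Gamma(\sigma)$ are independent.*

For mixed equality constraints ($R=\emptyset$) both hypotheses are automatic. In that case the property is equivalent to strong normality together with $\operatorname{rank}D(\sigma)=q$ at every side.

We can also identify the exact role of the full rank condition for arbitrary mixed constraints.

**Corollary 3.7.** *For any $z_0\in S$, the following are equivalent:*

a. *$z_0$ is strongly normal and the rank condition holds at every side.*

b. *There is $\delta>0$ such that statement 3.5(b) holds for the constraints $\varphi+b$ whenever $b\in\mathcal U_q$, $\|b\|_\infty<\delta$, and $z_0$ satisfies these constraints.*

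**Proof.** (a) ⇒ (b): Put $I_\delta(t):=\{i\mid g_i(t)\ge-\delta\}$. By compactness, for small $\delta$ the rows of $D(t)$ indexed by $I_\delta(t)$ are independent uniformly in $t$. Let $W_\delta$ be the space of pairs in $X\times\mathcal U_q$ which satisfy the last two equations of (3) and have $\nu_i(t)=0$ for $i\notin I_\delta(t)$. For these pairs $|\nu|\le c|\pi|$, so $\dim W_\delta\le n$ by Gronwall's inequality.

The spaces $W_\delta$ decrease as $\delta\downarrow0$, and their intersection is $\{0\}$. Hence $W_\delta=\{0\}$ for some $\delta>0$. If $\|b\|_\infty<\delta$, the shifted constraints therefore satisfy strong normality and the rank condition at every side. Note 2.3(i) and Theorem 3.5, with (H2), give the result.

(b) ⇒ (a): Taking $b=0$ gives strong normality. Given $\sigma$, let $b_i:=-g_i$ on a short interval at $\sigma$ for $i\in I(\sigma)$, and let $b$ vanish otherwise. For the shifted constraints, all indices of $I(\sigma)$ are active on that interval. Their gradients at $\sigma$ are independent by (C1). ∎

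The first example shows that the rank assumption of [7] is not necessary, and also that it cannot simply be deleted.

**Example 3.8.** On $T=[0,1]$ consider
$$\dot x=u_3,\qquad x(0)=0,\qquad x(1)=\tfrac12,\qquad u_1\le0,\qquad u_1+u_2u_3\le0.$$
Let $u_0(t)=(-d(t),0,t)$, where $d\ge0$ is continuous and $d(0)=0$. The rows of $D(t)$ are $(1,0,0)$ and $(1,t,0)$. The process is strongly normal, and the rank condition fails only at $0+$.

Suppose $d$ does not vanish identically on any interval at $0+$. Then $\Gamma(0+)=\emptyset$ and $K(0+)=\{0\}$, so (C1) and (C2) hold and every $L\in\mathcal F$ has exactly one multiplier. This includes the case where contact arcs accumulate at $0$.

If $d\equiv0$, then (C1) fails. The cost
$$L=-u_1-t\sin^2(1/t)\,u_2+u_2^2+(u_3-t)^2$$
is nonnegative on the control set and vanishes along $u_0$. Its only possible multiplier has $\mu_2(t)=\sin^2(1/t)$, so $\Lambda(L)=\emptyset$.

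The next example shows that (C2) does not follow from the other conditions.

**Example 3.9.** Let $d(t)=t\sin(1/t)$ on $[0,1]$, and consider the zero process for
$$\dot x=u_2,\qquad x(0)=x(1)=0,\qquad u_1\le\max\{d(t),0\},\qquad u_1\le\max\{-d(t),0\}.$$
Exactly one constraint is active at each point of $G$, and strong normality and (C1) hold. At the positive zeros of $d$, however, $K(t)$ is a ray and $\Gamma(t)=\emptyset$. Accordingly, a multiplier for $L=-u_1\in\mathcal F$ would have infinitely many jumps.

Finally, for mixed constraints some hypothesis at the junctions is unavoidable.

**Example 3.10.** On $[-1,1]$ consider the zero process for $\dot x=u$, $x(\pm1)=0$, with one of the constraints
$$\varphi^\pm(t,x,u)=\pm x^2-t^2\le0.$$
Both choices give the same $A,B,C,D,g$, and both satisfy 3.5(a). The constraint $\varphi^-$ can be replaced by $-t^2\le0$, so 3.5(b) holds for it.

The constraint $\varphi^+$ forces $x(0)=0$. Hence $L=1_{[-1,0)}(t)u$ has integral zero on $S$ and belongs to $\mathcal F$. Its costate would be the discontinuous function $1_{[-1,0)}$, so $\Lambda(L)=\emptyset$. Thus no condition on $A,B,C,D,g$ alone characterizes 3.5(b) for all mixed constraints.

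## 4. Measurable controls and state constraints

We now allow $u\in L^\infty$ and Lipschitz $x$, and impose the dynamics and the constraints on $\varphi$ almost everywhere. We also add state constraints
$$h_j(t,x(t))\le0\qquad(t\in T,\ j=1,\dots,l),$$
where $h$ and $h_x$ are continuous. Nothing is assumed about their order or their contact sets. The functions $f,\varphi$ are measurable in $t$ and $C^1$ in $z$. On bounded sets of $z$, they and their $z$-derivatives are bounded and uniformly continuous in $z$, uniformly in $t$.

Fix an admissible $z_0$ and $1<r\le\infty$. A cost $L$ is now measurable in $t$ and $C^1$ in $z$. We require that $|L|+|L_z|$ be dominated by an integrable function on each bounded set of $z$, and that $L_z(\cdot,z_0(\cdot))\in L^r$. Then $J'(v)=\int_T\langle\nabla J,v\rangle\,dt$ with $\nabla J\in L^r$. Let $\mathcal F_r$ be the set of costs for which $z_0$ is a local solution in the $L^\infty$ norm.

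Let $\mathcal N$ be the space of triples $\lambda=(\eta,\mu,\theta)$ such that $\eta\in\mathbb R^n$, $\mu\in L^r(T;\mathbb R^q)$, $\mu_ig_i=0$ a.e., and each $\theta_j$ is a finite signed measure carried by $\{t\mid h_j(t,x_0(t))=0\}$. We norm it by $|\eta|+\|\mu\|_r+\|\theta\|$, where $\|\theta\|:=\sum_j|\theta_j|(T)$. Let $\mathcal N_+$ be the cone where $\mu_\alpha\ge0$ $(\alpha\in R)$ and $\theta\ge0$. Define $\mathcal A\lambda\in L^r$ by
$$\int_T\langle\mathcal A\lambda,v\rangle\,dt=\langle\eta,y_v(t_1)\rangle+\int_T\langle\mu,Cy_v+Dv\rangle\,dt+\int_T\langle h_xy_v,d\theta\rangle\qquad(v\in L^\infty).\tag{10}$$
Since $\|y_v\|_\infty\le c\|v\|_1$, we have
$$\|\mathcal A\lambda-D^*\mu\|_\infty\le c\,(|\eta|+\|C^*\mu\|_1+\|\theta\|).\tag{11}$$

**Definition 4.1.** Put $\Lambda_r(L):=\{\lambda\in\mathcal N_+\mid\nabla J+\mathcal A\lambda=0\}$. We call $z_0$ *strongly normal in $L^r$* if $\mathcal A$ is injective on $\mathcal N$.

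These are the usual multiplier conditions with the costate eliminated. For $\delta\ge0$ let $I_\delta(t)=\{i\mid g_i(t)\ge-\delta\}$ as before, and consider the following uniform Mangasarian-Fromovitz condition.

**(U$_\delta$)** There is $c$ such that $|a|\le c|D^*(t)a|$ for almost every $t$ and all $a\in M(I_\delta(t))$.

For $\delta>0$ this is the classical regularity of mixed constraints, under which the existence argument below is that of Dubovitskii and Milyutin (see [8]). The main point of the next theorem is that regularity on the active set is necessary.

**Theorem 4.2.** *Let $1<r\le\infty$ and consider the following statements:*

a. *$z_0$ is strongly normal in $L^r$ and satisfies (U$_0$).*

b. *$\Lambda_r(L)$ is a singleton for all $L\in\mathcal F_r$.*

*Then (b) ⇒ (a). The converse holds if $\varphi$ does not depend on $x$, or if (U$_\delta$) holds for some $\delta>0$.*

**Proof.** (b) ⇒ (a): Let $\lambda$ satisfy the sign and support conditions of $\mathcal N_+$, but assume only that $\mu\in L^1$ and $D^*\mu\in L^r$. Then (10) still defines $\mathcal A\lambda\in L^r$. We claim that some $L\in\mathcal F_r$ has $\nabla J=-\mathcal A\lambda$.

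Define $\Omega$ as in Lemma 3.3, including the increment of $h_x$ in $\omega$. For admissible $z$ and $v=u-u_0$, Gronwall's inequality gives $\|x-x_0-y_v\|_\infty\le c\int_T\Omega(|z-z_0|)\,dt$. Expanding the inequality
$$\langle\eta,x(t_1)-\xi_1\rangle+\int_T\langle\mu,\varphi(t,z)\rangle\,dt+\int_T\langle h(t,x),d\theta\rangle\le0,$$
we find a constant $\kappa$, independent of $z$, such that
$$\int_T\langle\mathcal A\lambda,v\rangle\,dt\le\int_T(\kappa+|\mu|)\,\Omega(|z-z_0|)\,dt+\kappa\,\Omega(\|x-x_0\|_\infty).$$
With $\tau=t_1-t_0$, Jensen's inequality bounds the last term by $\kappa\tau^{-1}\int_T\Omega(\tau|\dot x-\dot x_0|)\,dt$. The claim follows by taking
$$L:=-\langle\mathcal A\lambda,u-u_0\rangle+(\kappa+|\mu|)\,\Omega(|z-z_0|)+\kappa\tau^{-1}\Omega\big(\tau|f(t,z)-f(t,z_0)|\big).$$

Any element of the kernel of $\mathcal A$ in $\mathcal N$ is a difference of two elements of $\mathcal N_+$. By the claim they lie in the same $\Lambda_r(L)$, and so they are equal. Thus $\mathcal A$ is injective.

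Suppose (U$_0$) fails. There are finitely many cones $M(I)$, and their unit spheres are separable. So for each $k$ there are a unit vector $e_k$ and a set $N_k$ of positive measure on which $e_k\in M(I(t))$ and $|D^*(t)e_k|\le4^{-k}$. Since $r>1$, we may shrink $N_k$ until $|N_k|^{1-1/r}\le4^{-k}$. The functions $\nu_k:=2^k|N_k|^{-1/r}1_{N_k}e_k$ satisfy
$$\|\nu_k\|_r=2^k,\qquad\|\nu_k\|_1\le2^{-k},\qquad\|D^*\nu_k\|_r\le2^{-k}.$$
By the claim and (b), for each $\varepsilon\in\{0,1\}^{\mathbb N}$ there is a unique $\lambda_\varepsilon\in\mathcal N_+$ with
$$\mathcal A\lambda_\varepsilon=\sum_k\varepsilon_k\,\mathcal A(0,\nu_k,0).$$
By (11), the right side is continuous in $\varepsilon$ with values in $L^r$. Bounded sequences in $\mathcal N_+$ have subsequences converging weakly\* in $\mathcal N_+$, and (10) passes to such limits. Hence the sets $E_j:=\{\varepsilon\mid\|\lambda_\varepsilon\|\le j\}$ are closed.

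By injectivity, switching $\varepsilon_k$ changes $\lambda_\varepsilon$ by $\pm(0,\nu_k,0)$. Note 3.4 then gives a $j$ with $2^k\le2j$ for all $k$, which is absurd.

(a) ⇒ (b): Uniqueness follows from injectivity. For existence, let $L\in\mathcal F_r$ and $\delta>0$. Let $T_*\subset T$ be a set of positive measure on which the inequality of (U$_\delta$) holds, and assume that either $T_*=T$ or $\varphi$ does not depend on $x$.

For almost every $t\in T_*$ and every $b\in\mathbb R^q$ there is $v\in\mathbb R^m$ with
$$|v|\le c|b|,\qquad D_\alpha(t)v\ge b_\alpha\ (\alpha\in I_\delta(t)\cap R),\qquad D_Q(t)v=b_Q.\tag{12}$$
Otherwise, separation would give $a\in M(I_\delta(t))$ with $\langle a,b\rangle>c|b||D^*(t)a|\ge|a||b|$. The solution of least norm depends measurably on $(t,b)$.

Vary the control only on $T_*$ and apply Theorem 3.2 in $L^\infty(T_*;\mathbb R^m)$. The range condition is verified as in Theorem 3.5. We obtain $\lambda_0,\eta,\theta$ and a functional $\ell$ on $L^\infty(T_*;\mathbb R^q)$, not all zero. For $\alpha\in R$, the component $\ell_\alpha$ is nonnegative and annihilates $g_\alpha$, so it vanishes on functions supported where $g_\alpha<-\delta$.

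Since $\|y_v\|_\infty\le c\|v\|_1$, stationarity takes the form $\ell(Dv)=\int_{T_*}\langle\psi,v\rangle\,dt$ with $\psi\in L^r$. For $b\in L^\infty$, choosing $v$ by (12) gives
$$\ell(b)\le\ell(Dv)\le c\int_{T_*}|\psi||b|\,dt.$$
The same holds for $-b$, so $\ell$ has a density $\mu\in L^r$. Extending it by zero, we get $\lambda=(\eta,\mu,\theta)\in\mathcal N_+$ such that
$$(\lambda_0,\lambda)\ne0,\qquad\lambda_0\nabla J+\mathcal A\lambda=0\quad\text{a.e. on }T_*.\tag{13}$$

If (U$_\delta$) holds for some $\delta>0$, take $T_*=T$. If $\varphi$ does not depend on $x$, take in turn $\delta=1/j$ and $T_*=T_j:=\{t\mid I_{1/j}(t)=I(t)\}$ for large $j$. These sets increase to $T$. Since $C=0$, relations (U$_0$), (11) and (13) give
$$\|\mu\|_r\le c'(\lambda_0+|\eta|+\|\theta\|)$$
with $c'$ independent of $j$. Normalize the sum in parentheses to $1$ and pass to a weak\* limit. The normalization survives because the measures are nonnegative and $T$ is compact. The limit satisfies (13) on every $T_j$, hence on $T$.

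In both cases injectivity of $\mathcal A$ excludes $\lambda_0=0$, and $\lambda/\lambda_0\in\Lambda_r(L)$. ∎

Our last example separates the two settings.

**Example 4.3.** On $[0,1]$ consider the zero process for
$$\dot x=u_2,\qquad x(0)=x(1)=0,\qquad u_1\le0,\qquad u_1+x\le0.$$
Both constraints are always active and have the same control gradient, so the rank condition fails at every instant. Nevertheless (U$_\delta$) holds for all $\delta$, and
$$\mathcal A(\eta,\mu)(t)=\Big(\mu_1(t)+\mu_2(t),\ \eta+\int_t^1\mu_2(s)\,ds\Big)$$
is injective. By Theorem 4.2, every cost in $\mathcal F_r$ has exactly one multiplier in $L^r$.

The process is also strongly normal in the sense of Definition 3.1, but (C1) fails. By Theorem 3.5, it is a global solution for some convex, piecewise continuous cost which has no piecewise continuous multiplier.
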